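# The Limits of Alignment: Pose Invariance of Max-Pooling Networks on Point Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that recognizes shapes should ignore both the order of its input points and their pose. PointNet obtains the first property from max pooling and pursues the second with learned alignment networks. We prove that no choice of weights, width or number of alignment stages achieves both. A continuous network built from pointwise maps and global max poolings is invariant to rigid motions only if it is constant. In three dimensions we classify the closed connected groups of motions for which exactly invariant networks are universal: they are the groups with at most one axis of rotation. We then bound the cost of approximate invariance for every network that distinguishes two solid shapes. With one pooling of width $K$ in dimension $d$, the smallest invariance error has order $K^{-2/(d-1)}$. With $r$ poolings it is at least $K^{-O(2^r)}$, and this order of growth of the exponent is attained on convex solids. At any fixed depth, a small constant error requires width exponential in $d$.

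## 1. Introduction

This paper studies whether a network that communicates only through max pooling can disregard the pose of its input. Qi, Su, Mo and Guibas [1] list invariance under rigid motions among the basic requirements for learning on point sets. Their PointNet addresses it with T-nets. These are smaller PointNets that predict a transformation, which is applied to the points before they are pooled again.

In practice the resulting networks remain sensitive to rotation [9]. One might blame the training, or the fact that a single canonical pose cannot be chosen continuously [5]. Neither explanation excludes a better network of the same type. Such a network could combine many poses, or compute one invariant quantity without choosing a pose at all. We show that this is impossible.

The obstruction comes from the *critical point set*, which Qi et al. introduced to explain robustness. The output on a shape is determined by a few of its points. Given a solid and a slightly larger one, we construct a pose and a set of interior decoy points that hide the critical points of both from every stage. An invariant network must therefore give the two solids the same value. Repeating this step connects any two solids.

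We establish the following results.

- Exactly invariant continuous networks are constant. If only rotations of 3D space about the origin are imposed, they see only the distances of the points from the origin.
- We determine the closed connected groups of 3D motions for which exact invariance is compatible with universal approximation. Rotation about the up-axis, the augmentation used in [1], is one of them.
- We bound the invariance error from below in terms of width and depth, for all weights and with constants independent of the dimension. For one pooling the bound is sharp.
- We construct alignment networks whose error decays exponentially with depth on all clouds, and doubly exponentially on convex solids.

## 2. Related Work

**Expressive Power of Pooling.** PointNet approximates Hausdorff-continuous set functions [1], uniformly over all cardinalities [2]. Lower bounds on the latent dimension of set networks appear in [3, 4]. They show that *some* target requires a wide network. Our bounds apply to every nonconstant continuous rigid invariant, and they allow pooled features to be fed back to the points.

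**Learning with Rotational Symmetry.** Equivariant architectures based on sums can be universal [8]. Bökman et al. [7] show that a planar PointNet-style model assembled from equivariant parts is not. We assume nothing about the symmetry of internal features.

The closest impossibility theorem we know is due to Dym, Lawrence and Siegel [5]. They rule out continuous canonicalization for rotations on topological grounds, and restore continuity with weighted frames (see also [6]). Our obstruction also applies to weighted frames computed by max pooling. Our positive result for one axis borrows the idea of weighting frames from these papers. Stacked alignment modules were studied experimentally in [10].

**Geometric Approximation.** The quantity $\varepsilon^{-(d-1)/2}$ is familiar from convex approximation and coresets [11, 12], and our single-stage upper bound is that classical construction. Streaming lower bounds are known for particular problems, such as diameter [13] and linear programming [14]. Our multi-stage proof is a resisting-oracle argument in the sense of [15], but it has to work without knowing which function is being computed. Proposition 6 combines the hiding of points on a sphere, as in [13], with the Borsuk–Ulam method of [16].

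## 3. Problem Statement

Throughout, $d\ge2$ and $k=d-1$. A *shape* is a nonempty compact subset of $\mathbb R^d$, and a *cloud* is a finite shape. Shapes carry the Hausdorff distance $d_H$. We write $B(c,t)$ for a closed ball and $\mathbb B_t=B(0,t)$. Rigid motions are the elements of $SE(d)$.

An *$r$-stage network* computes
$$u_j=\operatorname*{MAX}_{x\in S}h_j(x;u_1,\dots,u_{j-1})\quad(1\le j\le r),\qquad F(S)=\gamma(u_1,\dots,u_r)\in\mathbb R,$$
where MAX is the coordinatewise maximum. A coordinate of some $h_j$ is a *channel*, and $K\ge1$ denotes the total number of channels.

We always assume that $h_j$ is continuous in $x$. The network is *continuous* if all $h_j$ and $\gamma$ are jointly continuous, in which case $F$ is continuous for $d_H$. The classifier of [1], including both T-nets, is a continuous network with $r=3$ and $K=3072$.

The *defect* of a network is
$$\varepsilon(F)=\sup\{|F(gS)-F(S)|:\ g\in SE(d),\ S\subseteq\mathbb B_3,\ gS\subseteq\mathbb B_3\}.$$
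Restricting $S$ to convex shapes defines $\varepsilon_{\rm conv}(F)$.

Let $0<\rho\le1$. A shape is *$\rho$-thick* if it is a union of balls of radius $\rho$. It is *$\rho$-round* if it is also convex and, for each outer normal direction, lies in a ball of radius $1/\rho$ with the same supporting hyperplane in that direction.

## 4. Pose Invariance on Point Sets

### 4.1. Properties of Max-Pooling Networks

We use three elementary facts.

- **Critical sets.** Let $\mathcal C_S\subseteq S$ contain one maximizer of each channel, so that $|\mathcal C_S|\le K$. By induction on the stages, $F(T)=F(S)$ whenever $\mathcal C_S\subseteq T\subseteq S$. For one stage this is part of Theorem 2 of [1].
- **Small witnesses.** The cloud $T=\mathcal C_S\cup g^{-1}\mathcal C_{gS}$ satisfies $F(T)=F(S)$ and $F(gT)=F(gS)$. Hence invariance and the defect $\varepsilon(F)$ are decided on clouds of at most $2K$ points.
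- **Approximation.** A network within $\varepsilon$ of an invariant function on the clouds in $\mathbb B_3$ has defect at most $2\varepsilon$.

### 4.2. Theoretical Analysis

**Exact invariance.** We begin with the qualitative obstruction. All proofs are in the supplementary sections.

**Theorem 1.** *Let $F$ be a continuous network with $K$ channels. Suppose $F(gS)=F(S)$ for all $g\in G$ and all clouds $S$ of at most $2K$ points.*

*(a) If $G=SE(d)$, then $F$ is constant.*

*(b) If $G=SO(d)$ and $d\ge3$, then $F(S)$ depends only on the set $\{|x|:x\in S\}$.*

*(c) If $d=3$ and $G=SE(2)$ acts on the horizontal coordinates, then $F(S)$ depends only on the set of heights of the points of $S$.*

For example, a rotation-invariant PointNet cannot distinguish a chair from a radial segment covering the same range of distances. In three dimensions, (b) and (c) are the only obstructions.

**Theorem 2.** *For a closed connected subgroup $G\subseteq SE(3)$, the following are equivalent.*

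*(a) On the shapes in any given ball, every continuous $G$-invariant function is a uniform limit of continuous, exactly $G$-invariant networks.*

*(b) $G$ does not contain nontrivial rotations about two different axes.*

The delicate positive case is rotation about one axis, where no continuous canonical pose exists. There the network uses angular gaps in the shape to locate finitely many reference angles exactly.

**Bottleneck dimension and defect.** The next two theorems place no regularity assumption on the feedback or on the head $\gamma$. In both, $C$ is an absolute constant.

**Theorem 3.** *For every $r$-stage network with $K$ channels and all $\rho$-thick shapes $A,A'\subseteq\mathbb B_1$,*
$$|F(A)-F(A')|\le\varepsilon(F)\,\big(CK^{4/k}/\rho\big)^{2^r-1}.$$
*If $A$ and $A'$ are $\rho$-round, the same holds with $\varepsilon_{\rm conv}(F)$ in place of $\varepsilon(F)$ and $\rho^3$ in place of $\rho$.*

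The exponent $2^r$ comes from curvature. An uncertainty $\theta$ in the pose lets us keep all maximizers at depth about $\theta^2$ inside the solid. That depth is the uncertainty available at the next stage.

**Theorem 4.** *If $r=1$ and each of $A,A'\subseteq\mathbb B_1$ contains a ball of radius $\rho$, then*
$$|F(A)-F(A')|\le C\,\varepsilon(F)\,K^{2/k}\log(2/\rho).$$
*For $K\ge C^k$ and $\rho\le1/2$, this is optimal up to an absolute constant.*

The optimal example uses linear channels to estimate the diameter. Thus, in order of magnitude, no nonconstant continuous invariant is cheaper to approximate than the diameter, whatever point functions are learned.

**The benefit of alignment.** Additional stages reduce the defect quickly.

**Theorem 5.** *Let $A,A'\subseteq\mathbb B_1$ be shapes. Suppose that no nontrivial rigid motion preserves $A$, and that no rigid motion maps $A$ to $A'$. There is a constant $C=C(A,A',d)$ such that the following holds for all $r\ge1$ and $W\ge C$.*

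*(a) Some continuous $r$-stage network with at most $W$ channels per stage has $F(A)-F(A')=1$ and $\varepsilon(F)\le(CW^{-1/d})^r$.*

*(b) If $A$ and $A'$ are convex, some continuous $r$-stage network with at most $W$ channels per stage has $F(A)-F(A')=1$ and $\varepsilon_{\rm conv}(F)\le(CW^{-2/k})^{2^r-1}$.*

For round $A,A'$ and fixed $W$ large enough, Theorems 3 and 5(b) determine the depth needed for convex defect $\varepsilon$. It is $(1+o(1))\log_2\log(1/\varepsilon)$.

**Other symmetric functions.** A polynomial cost remains if the single max pooling is replaced by another aggregation. Say that a model on lists has a *one-pass state of dimension $K$* if, for each $N$, its output depends on the first $N$ points only through a continuous map of those points into $\mathbb R^K$. This includes sum pooling, mean pooling, attention with fixed queries, and recurrent networks.

**Proposition 6.** *Let $f$ be a continuous $SE(d)$-invariant function of shapes that is not constant on the shapes in $\mathbb B_1$. For small $\varepsilon$, any such model that approximates $f$ within $\varepsilon$ on all lists in $\mathbb B_5$ has $K\ge c_f\,\varepsilon^{-(d-1)/(d+1)}$, where $c_f>0$.*

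## 5. Applications

**Finding a Center.** No continuous network outputs a point $c(S)$ with $c(gS)=g\,c(S)$ for all rigid motions. Otherwise one more stage would compute the nonconstant invariant $\max_{x\in S}|x-c(S)|$. Continuous equivariant centers do exist, such as the center of the smallest enclosing ball, so this failure is not topological.

Subtracting the centroid in advance does not remove the obstruction. Suppose this preprocessing makes a continuous network $F$ rotation invariant on lists of every length. Appending many copies of the origin to a cloud sends its centroid to $0$. Hence the continuous network $S\mapsto F(S\cup\{0\})$ is rotation invariant, and for $d\ge3$ Theorem 1(b) applies to it.

**Segmentation.** Suppose a continuous per-point score $\gamma(x;u_1,\dots,u_r)$ is unchanged when $x$ and $S$ move together. Its maximum and minimum over $S$ are invariant networks, so both are constant. They agree on singletons, so the score is constant.

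**Time and Space Complexity.** A nonconstant continuous network that is exactly invariant on clouds of up to $n$ points needs $K>n/2$. It therefore evaluates $\Omega(n^2)$ point features. For comparison, $d+2$ sums compute the variance of a cloud, which is invariant but depends on the sampling density.

In high dimension even coarse invariance is expensive. By Theorem 3, a defect smaller than $(\rho/2C)^{2^r-1}|F(A)-F(A')|$ forces $K>2^{(d-1)/4}$.

## 6. Conclusion

The critical sets that make PointNet robust to missing points also prevent it from being invariant to rigid motions. Alignment stages reduce the error rapidly, but no finite number of them removes it.

Our bounds concern the worst cloud and pose, and in three dimensions the forced error can be numerically small. They do not cover layers in which pairs of points interact directly. Two quantitative gaps remain for $r\ge2$. On convex solids, the exponents of the width in our upper and lower bounds differ by a factor of two. On arbitrary clouds, we place the best decay in $r$ only between exponential and doubly exponential.

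# Supplementary

## A. Overview

Section B contains the hiding construction and proves Theorem 3. Sections C and D prove Theorems 1 and 2. Sections E, F and G prove Theorem 4, Theorem 5 and Proposition 6. We write
$$U^{+\delta}=\{x:\operatorname{dist}(x,U)\le\delta\},\qquad U^{-\delta}=\{x:B(x,\delta)\subseteq U\}.$$

## B. Proof of Theorem 3

We first construct a small random motion under which the position of a ball says little about its orientation. Put $C_0=4000$.

**Lemma 1.** *For each $\theta\in(0,1]$ there is a random rigid motion $gx=Rx+v$ with the following properties. It moves each point of $\mathbb B_2$ by at most $\theta$. For every $c\in\mathbb B_2$, unit vector $\nu$, Borel map $y:\mathbb R^d\to S^{d-1}$ and $\alpha>0$,*
$$\Pr\big[|R\nu-y(gc)|\le\alpha\big]\le(C_0\alpha/\theta)^k.$$

*Proof.* Let $M$ be antisymmetric with independent $N(0,\tau^2)$ entries above the diagonal, where $\tau=\theta/(100\sqrt d)$. A standard Gaussian $d\times d$ matrix has expected operator norm at most $2\sqrt d$, so $\mathbb E\|M\|\le2\sqrt2\,\tau\sqrt d$. By Markov's inequality, $\|M\|\le\theta/16$ with probability at least $1/2$. Condition on this event and set $R=(I-M)^{-1}(I+M)$. Then $R\in SO(d)$ and $\|R-I\|\le\theta/8$. Take $v$ independent and uniform in $\mathbb B_{\theta/2}$. The displacement bound follows.

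We may assume $\alpha\le1/2$. First let $y$ be a fixed unit vector. Since $M(\nu+R\nu)=R\nu-\nu$, the inequality $|R\nu-y|\le\alpha$ implies
$$|M(\nu+y)-(y-\nu)|\le2\alpha\quad\text{and}\quad|\nu+y|\ge1.$$
Before conditioning, $M(\nu+y)$ is Gaussian in the $k$-dimensional space $(\nu+y)^\perp$, with covariance $\tau^2|\nu+y|^2I$. The unit $k$-ball has volume at most $(2\pi e/k)^{k/2}$. Bounding the Gaussian density by its maximum gives
$$\Pr[|R\nu-y|\le\alpha]\le2\Big(\frac{2\sqrt e\,\alpha}{\tau\sqrt k}\Big)^k\le(1000\alpha/\theta)^k.$$

Given $R$, the point $gc$ has density at most $1/\operatorname{vol}\mathbb B_{\theta/2}$ and lies in $B(c,\theta)$. The probability in the lemma is therefore at most
$$\frac1{\operatorname{vol}\mathbb B_{\theta/2}}\int_{B(c,\theta)}\Pr[|R\nu-y(p)|\le\alpha]\,dp\le2^d(1000\alpha/\theta)^k.$$
Finally, $2^d\le4^k$. ∎

Fix a $\rho$-thick shape $U\subseteq\mathbb B_1$ and a cloud $Z\subseteq\mathbb B_1\cap U^{+\eta}$ of at most $2K$ points. Put $\sigma=\rho/4$. Write each $z\in Z$ as $z=a_z+t_z\nu_z$, where $B(a_z,\rho)\subseteq U$, $|\nu_z|=1$ and $0\le t_z\le\rho+\eta$. Define
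$$c_z=z-\sigma\nu_z,\qquad b(s)=\bigcup_{z\in Z}B(c_z,\sigma+s).$$
Then $Z\subseteq b(0)$. The next lemma hides $Z$ from one stage.

**Lemma 2.** *Let $\theta\in(0,1]$, $\alpha=\theta/(C_0(2K)^{2/k})$ and $s=s(\theta)=\sigma\alpha^2/8$. Assume $\eta\le s$. Given at most $K$ continuous functions, there is a rigid motion $g$, moving points of $\mathbb B_2$ by at most $\theta$, such that each function attains its maximum over $g\,b(s)$ at a point of $gU^{-s}$.*

*Proof.* For the $i$th function and each center $p$, take the lexicographically least maximizer over $B(p,\sigma+s)$. This choice is Borel in $p$. Write it as $p+\ell y_i(p)$, with $|y_i(p)|=1$ and $0\le\ell\le\sigma+s$.

There are at most $2K^2$ pairs $(i,z)$. By Lemma 1, with probability at least $1/2$ they all satisfy $|R\nu_z-y_i(gc_z)|>\alpha$. Fix such a motion $g$.

Each chosen maximizer over $gB(c_z,\sigma+s)$ is then a point $gx$ with
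$$x-a_z=\lambda\nu_z+\ell w,\qquad-\sigma\le\lambda\le3\sigma+\eta,\qquad|w|=1,\qquad|w-\nu_z|>\alpha.$$
The norm is convex in $(\lambda,\ell)$, so it suffices to bound it at the four corners of their range. At three corners it is at most $3\sigma+s\le\rho-s$. At the fourth it is at most
$$\eta+s+\sigma|3\nu_z+w|\le2s+\sigma\sqrt{16-3\alpha^2}\le2s+4\sigma-\tfrac38\sigma\alpha^2=\rho-s.$$
Thus $x\in U^{-s}$. ∎

The convex case needs one more geometric fact.

**Lemma 3.** *If $U$ is $\rho$-round and $\eta\le\delta\le1/2$, then*
$$\operatorname{conv}\big(U^{-\delta}\cup b(\delta)\big)\subseteq U^{-\delta}\cup b(100\delta/\rho^2).$$

*Proof.* The hull lies in $U^{+2\delta}$. Let $x$ be a point of the hull outside $U^{-\delta}$, and let $H$ be the support function of $U$. Some unit vector $n$ satisfies $\langle x,n\rangle>H(n)-\delta$. No point of $U^{-\delta}$ satisfies this inequality. Hence $y=c_z+(\sigma+\delta)n$ satisfies it for some $z$.

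By roundness, $x$ and $y$ lie in a cap of height $3\delta$ of a ball of radius $1/\rho+2\delta\le2/\rho$. So $|x-y|^2\le48\delta/\rho$ and $\langle x-y,n\rangle\le3\delta$. It follows that
$$|x-c_z|^2\le(\sigma+\delta)^2+6(\sigma+\delta)\delta+48\delta/\rho.$$
Therefore $|x-c_z|\le\sigma+4\delta+96\delta/\rho^2\le\sigma+100\delta/\rho^2$. ∎

We treat both parts of Theorem 3 together.

- In the general case, put $\langle X\rangle=X$, $\Lambda=1$ and $\varepsilon=\varepsilon(F)$.
- In the convex case, put $\langle X\rangle=\operatorname{conv}X$, $\Lambda=100/\rho^2$ and $\varepsilon=\varepsilon_{\rm conv}(F)$.

Define
$$\theta_1=\tfrac12,\qquad s_j=s(\theta_j),\qquad\delta_j=s_j/\Lambda,\qquad\theta_{j+1}=\delta_j/2,\qquad\eta=\theta_{r+1}.$$
Then $\eta\le\delta_j\le s_j\le\theta_j$ for $j\le r$. Also $\theta_{j+1}=\kappa\theta_j^2$ with $\kappa=\rho/(64\Lambda C_0^2(2K)^{4/k})$, so
$$\eta=\tfrac12(\kappa/2)^{2^r-1}.\tag{1}$$

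**Lemma 4.** *Let $U$ be $\rho$-thick, and let $V$ be a shape with $U\subseteq V\subseteq U^{+\eta}\cap\mathbb B_1$. In the convex case, assume that $U$ is $\rho$-round and $V$ is convex. Then $|F(U)-F(V)|\le2\varepsilon$.*

*Proof.* Take $Z=\mathcal C_U\cup\mathcal C_V$. We construct poses $g_j$, pooled vectors $u_j$, finite sets of decoys $D_j$, and closed sets $P_j$. Begin with $g_0=\mathrm{id}$, $D_0=\emptyset$ and $P_0=\mathbb R^d$.

At step $j$, apply Lemma 2 with $\theta=\theta_j$ to the coordinates of $x\mapsto h_j(g_{j-1}x;u_1,\dots,u_{j-1})$. Let $\tilde g$ be the resulting motion, and set
$$g_j=g_{j-1}\tilde g,\qquad Q_j=\big(P_{j-1}\cap g_jU^{-\delta_j}\big)\cup g_jb(s_j),$$
$$u_j=\operatorname*{MAX}_{x\in Q_j}h_j(x;u_1,\dots,u_{j-1}).$$
By Lemma 2, each coordinate of $u_j$ is attained in $Q_j\cap g_jU^{-\delta_j}$. Add one such maximizer per channel to $D_{j-1}$ to obtain $D_j$. Put $P_j=\langle D_j\cup g_jb(\delta_j)\rangle$.

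We claim that
$$D_j\subseteq g_jU^{-\delta_j}\quad\text{and}\quad P_j\subseteq Q_j\subseteq P_{j-1}.\tag{2}$$
For $j\ge2$ we have $\theta_j+\delta_j\le\theta_j+s_j\le\delta_{j-1}$. The triangle inequality gives
$$g_{j-1}U^{-\delta_{j-1}}\subseteq g_jU^{-\delta_j},\qquad g_jb(s_j)\subseteq g_{j-1}b(\delta_{j-1})\subseteq P_{j-1}.$$
By induction, this proves the first and last inclusions in (2), which are immediate for $j=1$. The generators of $P_j$ now lie in $P_{j-1}$, so $P_j\subseteq P_{j-1}$. Also $P_j\subseteq g_j(U^{-\delta_j}\cup b(s_j))$, by Lemma 3 in the convex case and directly otherwise. Together these give $P_j\subseteq Q_j$.

Every shape $T$ with $D_r\subseteq T\subseteq P_r$ satisfies $D_j\subseteq T\subseteq Q_j$ for all $j$. By induction on $j$, its pooled vectors are $u_1,\dots,u_r$. So $F$ is constant on these shapes.

Put $D=g_r^{-1}D_r$, which lies in $U$. Let $T_U=\langle D\cup\mathcal C_U\rangle$ and $T_V=\langle D\cup\mathcal C_V\rangle$. The critical set property gives
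$$F(T_U)=F(U),\qquad F(T_V)=F(V).$$
Both $g_rT_U$ and $g_rT_V$ lie between $D_r$ and $P_r$, so $F(g_rT_U)=F(g_rT_V)$. They lie in $\mathbb B_2$ because $\sum_j\theta_j\le1$. Two applications of the defect bound finish the proof. ∎

*Proof of Theorem 3.* Let $N=\lceil2/\eta\rceil$, and form the Minkowski combinations $U_l=(1-l/N)A+(l/N)A'$ for $0\le l\le N$. They lie in $\mathbb B_1$ and are $\rho$-thick. In the convex case they are $\rho$-round. Consecutive ones are within Hausdorff distance $\eta$.

Apply Lemma 4 to $U_l$ and to $U_{l+1}$, each time with $V=\langle U_l\cup U_{l+1}\rangle$. Summing gives $|F(A)-F(A')|\le4N\varepsilon\le12\varepsilon/\eta$. Now use (1). ∎

## C. Proof of Theorem 1

By the small witness property, $F$ is $G$-invariant on all shapes.

**(a)** Given two shapes, rescale space so that they lie in $\mathbb B_{1/2}$. For $\rho\le1/2$, Theorem 3 with zero defect shows that $F$ agrees on their $\rho$-neighborhoods. Let $\rho\to0$.

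**(c)** Take two clouds with the same finite set of heights, and regard height as a label on points of $\mathbb R^2$. The general case of Section B applies unchanged when balls, neighborhoods and Minkowski combinations are formed within each label. In Lemma 2, the map $y_i$ now also depends on the label of $z$, which does not affect the union bound. As in (a), $F$ agrees on the two clouds.

Two shapes with the same heights are limits of pairs of clouds with the same heights. Continuity finishes the proof.

**(b)** Take a cloud $S$ and regard its finitely many radii as labels on points of $S^{d-1}$, with the angular metric. Define $a_z$ as before. Let $c_z$ be the point at distance $\sigma$ behind $z$ on the geodesic from $a_z$ through $z$, and let $\nu_z$ be the unit velocity of this geodesic at $c_z$.

We check that Lemma 2 holds for some $s(\theta)\in(0,\theta]$ depending only on $\theta,\rho,K,d$. For a Haar-random rotation $g$, the tangent vector $g\nu_z$ is uniform on a sphere of dimension $d-2\ge1$, given $gc_z$. The event that $g$ moves all points by at most $\theta$ has positive probability. Conditioned on it, the probability that $g\nu_z$ is within $\alpha$ of a prescribed Borel unit tangent field at $gc_z$ tends to zero with $\alpha$, uniformly over the field. So the union bound holds for some $\alpha>0$.

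Suppose first that $\eta=0$. Moving from $c_z$ by at most $\sigma$, in a direction at least $\alpha$ away from $\nu_z$, ends at distance strictly less than $\rho$ from $a_z$. This is the strict triangle inequality. By compactness, for small enough $s$ and all $\eta\le s$, such a move of length at most $\sigma+s$ ends within $\rho-s$ of $a_z$. This proves the spherical Lemma 2.

The general case of Lemma 4 used only Lemma 2 and the triangle inequality. Hence $F(U)=F(U^{+\eta})$ for every compact labelled union $U$ of caps of radius $\rho$, with $\eta>0$ independent of $U$. Start with the caps around the points of $S$. Finitely many enlargements fill the spheres through these points. Letting $\rho\to0$ gives $F(S)=F(SO(d)\cdot S)$, and continuity extends this identity to all shapes. ∎

## D. Proof of Theorem 2

The following standard fact supplies continuous heads.

**Lemma 5.** *Let $u,v$ be continuous maps from a compact metric space to Euclidean spaces, and let $\theta>0$. If $u(S)=u(S')$ implies $|v(S)-v(S')|\le\theta$, then $|\gamma\circ u-v|\le2\theta$ for some continuous $\gamma$.*

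*Proof.* By compactness, there is $\zeta>0$ such that $|u(S)-u(S')|<\zeta$ implies $|v(S)-v(S')|\le2\theta$. Cover the image of $u$ by finitely many open $\zeta$-balls with centers $u(S_l)$. Average the values $v(S_l)$ with a subordinate partition of unity, and extend by Tietze's theorem. ∎

The negative distance from $S$ to a fixed point is the output of one channel. Distances to a fine grid determine a shape in a given ball up to a small Hausdorff error. So Lemma 5 recovers the known fact [1, 2] that continuous single-stage networks approximate every continuous function on the shapes in a ball.

**The possible groups.** Let $V$ be the space of translations in the Lie algebra of $G$. The rotational part of this algebra is zero, a line, or all of $\mathfrak{so}(3)$. In the last case, Levi's theorem gives a compact subgroup of $G$ consisting of all rotations about some point.

If the rotational part is a line, choose its axis to be vertical. Then $V$ is zero, the vertical line, the horizontal plane, or $\mathbb R^3$. The remaining generator is a screw motion about a vertical axis. Its pitch can be taken to be zero when $V$ contains the vertical line. This leaves four cases.

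1. $G$ contains a conjugate of $SO(3)$ or of the horizontal $SE(2)$.
2. $G$ consists of translations.
3. $G$ is generated by a screw motion of nonzero pitch, alone or together with all horizontal translations.
4. $G$ consists of the rotations about one axis, alone or together with the translations along it.

Only case 1 has rotations about two axes. In that case Theorem 1 shows that invariant networks cannot approximate the diameter: they confuse a singleton with a pair of points of the same radius, or of the same height.

In case 2, pool the coordinates along an orthonormal basis of $V$, and translate so that these maxima vanish. In case 3, first pool the height and apply the unique element of the screw subgroup that makes the maximum height zero. Then normalize along $V$ as before. In both cases the normalized shape depends only on the orbit of $S$, and we apply a single-stage approximant to it.

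In case 4, translations along the axis are removed in the same way. It remains to treat $G=SO(2)$.

**Rotations about one axis.** Let $f$ be the target on a ball $\Omega$ centered on the axis. We may assume $f\ge0$ there. Choose a continuous single-stage network $F_0\ge0$ within $\varepsilon$ of $f$. Choose $\delta$ so that $f$ varies by at most $\varepsilon$ over Hausdorff distance $\delta$.

Choose a small angle $w>0$ and finitely many continuous rotation-invariant functions $\chi:\mathbb R^3\to[0,1]$, each vanishing near the axis, with the following property. For each $y\in\Omega$ at distance at least $\delta/2$ from the axis, some $\chi$ has $\chi(y)=1$, and every point of its support at angle at most $5w$ from $y$ is within $\delta$ of $y$. Bump functions on thin rings have this property.

For an angle $t$, let $\varphi_t(x)\in[0,2\pi)$ be the angle of $x$ measured from $t$, and put $|x|_t=\min\{\varphi_t(x),2\pi-\varphi_t(x)\}$. Let $\psi$ be a continuous cutoff with values in $[0,1]$, equal to $1$ on $[0,3w]$ and $0$ beyond $4w$. For each $\chi$ define
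$$\omega_t=\Big(\max_S\chi-\max_{x\in S}\chi(x)\psi(|x|_t)-\tfrac12\Big)_+,$$
$$a_t=t+\max_{x\in S}\Big(\varphi_t(x)+20\chi(x)\min\{1,|x|_t/w\}-7\Big)_+\pmod{2\pi}.$$
The last point function vanishes near the axis and near the cut at angle $t$. So all these point functions are jointly continuous in $(t,x)$.

We claim that
$$\omega_t>0\ \text{ and }\ |t'-t|\le w\quad\Longrightarrow\quad a_{t'}=a_t.\tag{3}$$
Let $\beta=\max_S\chi>1/2$. Points of $S$ with $|x|_t\le3w$ have $\chi(x)<\beta-1/2$, so their score in $a_{t'}$ is less than $20\beta-7$. A point with $\chi(x)=\beta$ lies outside this window and scores at least $20\beta-7$. The maximum is thus attained outside the window. There the damping factor is $1$ and $t'+\varphi_{t'}(x)$ does not depend on $t'$. This proves (3).

Fix a finite $w$-dense set $\Gamma$ of angles. Call $(\chi,o,a)$ an *anchor* if $o\in\Gamma$, $\omega_{a+o}>0$ and $a_{a+o}=a$. Its *weight* is $\omega_{a+o}\le1/2$. Rotating $S$ adds the rotation angle to the entry $a$ of each anchor and preserves its weight.

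For every $\chi$ and all $t,o\in\Gamma$, the network computes
$$a=a_t,\qquad a'=a_{a+o},\qquad v=\min\{\omega_{a+o},\ \omega_{a'+o},\ (1-|a'-a|/w)_+\}.$$
If $v>0$, then (3) shows that $(\chi,o,a')$ is an anchor of weight at least $v$. Conversely, given an anchor $(\chi,o,a^*)$, choose $t\in\Gamma$ within $w$ of $a^*+o$. Then $a=a'=a^*$, and $v$ equals its weight.

Let $R_{-a'}$ denote rotation by $-a'$. The two quantities
$$v^*=\max_{\chi,t,o}v,\qquad y^*=\max_{\chi,t,o}v\,F_0(R_{-a'}S)$$
therefore equal the corresponding maxima over all anchors, or zero if there are none. So they are exactly invariant. Set
$$F(S)=2y^*+(1-2v^*)F_0(G\cdot S).$$
The value $F_0(G\cdot S)$ is obtained by replacing each channel $h(x)$ of $F_0$ by $\max_{g\in G}h(gx)$. Thus $F$ is a continuous, invariant network with three stages.

Since $f$ is invariant, $|y^*-v^*f(S)|\le v^*\varepsilon$. If $d_H(S,G\cdot S)\le\delta$, this gives $|F(S)-f(S)|\le2\varepsilon$.

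Otherwise some $y\in G\cdot S$ is farther than $\delta$ from $S$, and hence farther than $\delta/2$ from the axis. Let $t_0$ be its angle. The function $\chi$ associated with $y$ has $\omega_t=1/2$ whenever $|t-t_0|\le w$. Choose $o\in\Gamma$ with $|a_{t_0}+o-t_0|\le w$. By (3), $(\chi,o,a_{t_0})$ is an anchor of weight $1/2$. Hence $v^*=1/2$ and $|F(S)-f(S)|\le\varepsilon$. ∎

## E. Proof of Theorem 4

Write $\varepsilon=\varepsilon(F)$. Call a cloud $Z\subseteq\mathbb B_2$ *$m$-saturating* if $|F(T)-F(\mathbb B_2)|\le2m\varepsilon$ for every shape $T$ with $Z\subseteq T\subseteq\mathbb B_2$. The critical set of $\mathbb B_2$ is $0$-saturating. We move it toward the origin.

Let $Z$ be $m$-saturating, and draw $g$ from Lemma 1 with $\theta=1$. For each $z\in Z$ and each channel $h$, select a maximizer $gz'$ of $h$ over $gB(z/2,|z|/2)$, as in Lemma 2. Let $Z'$ be the set of all these points $z'$.

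Each of these balls contains the corresponding point $gz$. So if $Z'\subseteq T\subseteq\mathbb B_2$, then $gT$ and $g(T\cup Z)$ have the same pooled vector. This gives $|F(T)-F(T\cup Z)|\le2\varepsilon$, and hence $Z'$ is $(m+1)$-saturating.

For $z\ne0$, write $z'=z/2+\ell w$ with $|w|=1$, and put $\alpha=\big|w-z/|z|\big|$. Convexity in $\ell$ gives
$$|z'|\le|z|\max\Big\{\tfrac12,\sqrt{1-\alpha^2/4}\Big\}\le|z|e^{-\alpha^2/8}.$$
Lemma 1 gives $\Pr[\alpha\le t]\le(C_0t)^k$. With $\lambda=32C_0^2kK^{2/k}$ and $\Gamma(k/2+1)\le k^{k/2}$, we obtain
$$\mathbb E\,e^{-\lambda\alpha^2/8}=\int_0^\infty e^{-t}\Pr[\lambda\alpha^2/8\le t]\,dt\le\Gamma(k/2+1)\Big(\frac{8C_0^2}\lambda\Big)^{k/2}\le\frac{2^{-k}}K.$$
Each $z$ produces at most $K$ points. So some $g$ satisfies
$$\sum_{z'\in Z'}|z'|^\lambda\le2^{-k}\sum_{z\in Z}|z|^\lambda.$$

Initially this sum is at most $K2^\lambda$. After
$$m=\big\lceil(\lambda\log_2(2/\rho)+\log_2K)/k\big\rceil=O\big(K^{2/k}\log(2/\rho)\big)$$
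steps it is at most $\rho^\lambda$, so the saturating set lies in $\mathbb B_\rho$. A translate of $A$ lies between $\mathbb B_\rho$ and $\mathbb B_2$. Therefore $|F(A)-F(\mathbb B_2)|\le(2m+1)\varepsilon$. The same holds for $A'$, which proves the inequality.

For optimality, take a symmetric set of at most $K$ directions that forms a net of the sphere with angular mesh $\phi=O(K^{-1/k})$, where $\phi\le1$. Linear channels compute the largest width $\omega(S)$ in these directions, and
$$\cos\phi\cdot\operatorname{diam}S\le\omega(S)\le\operatorname{diam}S.$$
The network $F=\log\max\{\omega,\rho\}$ has defect at most $-\log\cos\phi\le\phi^2$. It satisfies $F(\mathbb B_1)-F(\mathbb B_\rho)=\log(1/\rho)$. ∎

## F. Proof of Theorem 5

Let $\mathcal K$ be the compact space of shapes in $\mathbb B_3$, restricted to convex shapes in case (b). Write $d_S(p)=\operatorname{dist}(p,S)$. Constants may depend on $A,A',d$. We define an exact pose near $A$ by a system of equations, and let each stage solve the system more accurately.

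**A local pose.** At almost every $p\notin A$, the function $d_A$ is differentiable and the nearest point of $A$ is unique. Suppose a nonzero infinitesimal motion were orthogonal to $\nabla d_A$ at all such points. Its flow would preserve the Lipschitz function $d_A$, and hence $A$, contrary to assumption. So we can choose $q=\dim SE(d)$ such points $p_i$ for which the map
$$\Psi_S(g)=\big(d_S(gp_i)\big)_{i\le q}$$
has an invertible derivative at the identity when $S=A$.

If $S$ is near $A$ and $p$ is near $p_i$, every nearest point of $S$ to $p$ is near the nearest point of $A$ to $p_i$. So $\nabla d_S(p)$, where it exists, is near $\nabla d_A(p_i)$. In a fixed small chart around the identity, $\Psi_S$ is thus a small Lipschitz perturbation of an invertible affine map. By the Lipschitz inverse function theorem it is uniformly bi-Lipschitz there, and the equation $\Psi_S(g)=\Psi_A(\mathrm{id})$ has a unique solution $g_S$ in the chart. This solution is continuous in $S$, and $g_A=\mathrm{id}$.

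Let $\Delta(S)=\min_gd_H(S,gA)$. For small $\delta$, extend $g_S$ to $\{\Delta\le2\delta\}$ by $g_{gS}=g\,g_S$. Because $A$ has no symmetry, two motions that bring a shape within $2\delta$ of $A$ differ by a motion near the identity. Local uniqueness then shows that the extension is well defined. We also require $\Delta(A')>2\delta$.

**An invariant target.** The family $\{g_S^{-1}S:S\in\mathcal K,\ \delta\le\Delta(S)\le2\delta\}$ is compact and does not contain $A$. So we can add finitely many probes $p_i$ and choose $\delta'>0$ such that
$$E(S):=\max_i|d_S(g_Sp_i)-d_A(p_i)|\ge\delta'\quad\text{whenever }S\in\mathcal K,\ \delta\le\Delta(S)\le2\delta.$$
In case (b) we take the new probes outside $\mathbb B_2$. This is possible because distances from far points determine a convex shape.

Put $f=(1-E/\delta')_+$ on $\{\Delta\le2\delta\}$, and $f=0$ elsewhere. This function is continuous and invariant on $\mathcal K$. It vanishes where $\Delta\ge\delta$, and it satisfies $f(A)=1$ and $f(A')=0$.

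Let $P_i(S)=g_Sp_i$. Suppose $S,S'\in\{\Delta\le2\delta\}$ are within distance $\delta$. The identity $\Psi_{S'}(g_{S'})=\Psi_S(g_S)$ and the bi-Lipschitz bound give
$$|P(S)-P(S')|+|f(S)-f(S')|\le C\max_i\big|(d_S-d_{S'})(P_i(S))\big|.\tag{4}$$
In case (b), the points $P_i(S)$ stay at distance at least some $c>0$ from $S$.

**Interpolation.** Divide each edge of a cube $Q$ of side $\ell$ into $m$ parts. If $d_S=d_{S'}$ at all grid nodes, then $|d_S-d_{S'}|\le C\ell/m$ on $Q$, because both functions are $1$-Lipschitz.

For convex shapes at distance at least $\min\{1,c/2\}$ from $\partial Q$, we use only the $O(m^k)$ nodes on $\partial Q$. The distance functions have uniformly Lipschitz gradients there. By multilinear interpolation, agreement at these nodes gives $|d_S-d_{S'}|\le C(\ell/m)^2$ on $\partial Q$. The same bound holds at any point $p$ that $\partial Q$ separates from both shapes, since
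$$d_S(p)=\min_{y\in\partial Q}\big(|p-y|+d_S(y)\big).$$

**The network.** For a large constant $C_1$, put $\theta_0=1$ and
$$\theta_j=\frac{C_1}m\theta_{j-1}\ \text{ in case (a)},\qquad\theta_j=\frac{C_1}{m^2}\theta_{j-1}^2\ \text{ in case (b)}.$$
Take $m$ large. We arrange that two shapes in $\mathcal K\cap\{\Delta\le2\delta\}$ with the same first $j$ pooled vectors have values of $P$ and of $f$ within $\theta_j$.

Stage 1 measures the distances at the nodes of $[-4,4]^d$. Equal measurements give $d_H(S,S')\le C/m$ in case (a). In case (b) they give $d_H(S,S')\le C/m^2$, by letting $p\to\infty$ and comparing support functions. For large $m$ this distance is at most $\delta$. Since $|d_S-d_{S'}|\le d_H(S,S')$ everywhere, (4) gives the claim for $j=1$.

After stage $j$, Lemma 5 provides a continuous function of the pooled vectors that predicts each $P_i(S)$ within $2\theta_j$. Stage $j+1$ measures the distances at the nodes of cubes of side $6\theta_j$ centered at these predictions. Interpolation and (4) give the claim for $j+1$.

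Now let $S,S'\in\mathcal K$ have the same pooled vectors at all stages. If $f$ is nonzero on either, then stage 1 places both in $\{\Delta\le2\delta\}$. So in every case $|f(S)-f(S')|\le\theta_r$. Lemma 5 gives a continuous head with $|F-f|\le2\theta_r$ on $\mathcal K$.

After rescaling so that $F(A)-F(A')=1$, the defect on $\mathcal K$ is at most $8\theta_r$. In case (a), each stage has $O(m^d)$ channels and $\theta_r=(C_1/m)^r$. In case (b), each stage has $O(m^k)$ channels and $\theta_r=(C_1/m^2)^{2^r-1}$. Taking $m$ as large as $W$ permits proves the theorem. ∎

## G. Proof of Proposition 6

Some shape in $\mathbb B_1$ has a value different from $f(\mathbb B_2)$. Translate it to contain the origin, and add a small ball. This gives a shape $A$ with $\mathbb B_\rho\subseteq A\subseteq\mathbb B_2$ and $f(A)\ne f(\mathbb B_2)$. Put $\sigma=\rho/4$. Constants below depend on $f$.

For small $\eta$ and $t=\rho,\rho+\eta,\ldots\le2$, cover the shell $t\le|x|\le t+\eta$ by $O(\eta^{-k/2})$ balls of radius $\sigma$ centered at distance $t+2\eta-\sigma$ from the origin. A $c\sqrt\eta$-net of directions suffices. Add these balls to $A$ one at a time, inner shells first.

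The final shape is within $2\eta$ of $\mathbb B_2$, so some addition changes $f$ by at least $c\eta^{1+k/2}$. Choose $\eta$ of order $\varepsilon^{2/(k+2)}$ so that this exceeds $3\varepsilon$. We obtain a shape $Y$ and a ball $b=B((t+2\eta-\sigma)\nu,\sigma)$ with
$$\mathbb B_t\subseteq Y\subseteq\mathbb B_{2+2\eta},\qquad|f(Y\cup b)-f(Y)|>3\varepsilon.$$

Choose $M\ge c\eta^{-k/2}$ unit vectors $\nu_i$ at mutual distances at least $C\sqrt\eta$. For $s\in[-1,1]^M$, let
$$X(s)=\bigcup_iB\big((\sigma+2\eta s_i)\nu_i,\sigma\big).$$
Sample each ball by a translate of one fixed fine net, so that the resulting list depends continuously on $s$. If $M>K$, the Borsuk–Ulam theorem gives a point $s$ on the boundary of the cube for which the lists of $X(s)$ and $X(-s)$ have the same state. We may assume $s_i=1$ for some $i$.

Let $gx=Rx+(t-2\sigma)\nu$, where $R\in SO(d)$ and $R\nu_i=\nu$. Then $g$ maps the $i$th ball of $X(s)$ onto $b$, and the $i$th ball of $X(-s)$ into $\mathbb B_t$. It also maps every other ball into $\mathbb B_t$. Indeed, for $j\ne i$, $|\lambda-\sigma|\le2\eta$ and $C$ large,
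$$|(t-2\sigma)\nu+\lambda R\nu_j|^2=(t-2\sigma+\lambda)^2-(t-2\sigma)\lambda|\nu_i-\nu_j|^2\le(t-\sigma)^2.$$

Append the same fine sample of $g^{-1}Y\subseteq\mathbb B_5$ to both lists. The model gives them the same output. They approximate $g^{-1}(Y\cup b)$ and $g^{-1}Y$, so for fine enough samples their values of $f$ differ by more than $2\varepsilon$. This is a contradiction. Hence $K\ge M\ge c_f\,\varepsilon^{-k/(k+2)}$. ∎
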